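# Raw-stress embedding and semisupervised regression in latent structure networks on closed curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the latent positions of a random dot product graph lie on an unknown arc, a one-dimensional raw-stress embedding recovers arclength, and regression on it matches an oracle. We determine what this procedure does when the curve is closed. Under uniform sampling, the population criterion has an infinite-dimensional family of minimizers, which we classify. For nearly uniform finite configurations, the sublevel sets of every global minimizer are nested arcs, so a global minimizer can be found in quadratic time. The embedding computed from the graph converges in distribution to a random population minimizer, selected by a variational problem driven by a Brownian bridge. Almost surely this limit neither folds the curve nor opens it at one point: it tears the curve into several pieces and lays them along the line. The predicted responses remain random in the limit, even given the labeled data and the position of the target node.

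**Keywords:** random dot product graph; manifold learning; unidimensional scaling; Brownian bridge; regression

## 1 Introduction

Latent structure networks are random dot product graphs whose latent positions lie on a curve. Acharyya, Agterberg, Trosset, Park and Priebe [1], building on [2], predict nodal responses when the curve is unknown. They estimate geodesic distances by shortest paths, embed these into the line by minimizing raw stress, and regress on the embedding. Their convergence guarantee uses the fact that an arc is isometric to an interval. A compact connected one-dimensional manifold may also be a loop, and the algorithm runs on a loop without complaint. We ask what it then computes.

Minimizing raw stress on the line is a combinatorial problem over orders [3, 4]. It is NP-hard in general [5], and the standard exact dynamic program runs over all subsets of the points [6]. For growing samples, Trosset and Priebe [7] relate accumulation points of the embeddings to minimizers of a population criterion, and they apply this framework to random dot product graphs in [8]. Murray and Pickarski [9] study population problems of this type through couplings and pointwise optimality conditions, both of which we use, and they exhibit discontinuous minimizers. These general results do not identify the minimizers on a loop or say which one a sample selects. The circle has been solved for classical multidimensional scaling [10], which is an eigenvalue problem.

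We give three results for raw stress. First, we classify the population minimizers. Second, we prove an exact finite-sample structure theorem, which yields a quadratic-time algorithm. Third, we find the limit law of the whole sequence of sample embeddings and describe its shape.

As an illustration, let
$$\psi(t)=\left(2^{-1/2},\ \tfrac12\cos 2\pi t,\ \tfrac12\sin 2\pi t\right).$$
One might expect the embedding to open this circle at one point, or to fold it in half. The two have exactly the same population stress, as do infinitely many other maps. Sampling fluctuations of the unlabeled nodes break the tie, and almost surely they choose neither.

Section 2 gives background, and Section 3 describes the model and the objects in our answer. Section 4 states the results, Section 5 solves two examples, and Section 6 discusses limitations. The proofs are in Section 7.

## 2 Background notations, definitions and results

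### 2.1 Notations

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\delta(x)$ be the distance from $x$ to the nearest integer. For $t_1,\dots,t_l\in\mathbb T$, write $\delta_{ij}=\delta(t_i-t_j)$. The *discrepancy* of these points is the supremum over arcs $I$ of $\big|\,l^{-1}\#\{i:t_i\in I\}-|I|\,\big|$. A subset of $[l]=\{1,\dots,l\}$ is *consecutive* if it equals $\{i:t_i\in I\}$ for an arc $I$. Convergence in distribution is written $\Rightarrow$.

### 2.2 Preliminaries on random dot product graphs

Given latent positions $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, edges appear independently with probabilities $\mathbf x_i^T\mathbf x_j$. The adjacency spectral estimates $\hat{\mathbf x}_i$ are the rows of $\mathbf V|\mathbf S|^{1/2}$. Here $\mathbf S$ contains the $d$ adjacency eigenvalues of largest magnitude and $\mathbf V$ contains their eigenvectors. Put $\rho_n=n^{-1/2}\log^2n$.

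**Theorem 1** ([11]; see [1, Theorem 1]). *If the latent positions are i.i.d. with nonsingular second moment matrix, there are orthogonal matrices $\mathbf W_n$ with $\max_i\|\mathbf W_n\hat{\mathbf x}_i-\mathbf x_i\|=O_P(\rho_n)$.*

### 2.3 Raw-stress minimization on the line

For symmetric dissimilarities $\Delta_{ij}\ge0$ with $\Delta_{ii}=0$, the raw stress of $\mathbf z\in\mathbb R^l$ is
$$\sigma(\mathbf z)=\sum_{i<j}(|z_i-z_j|-\Delta_{ij})^2 .$$
A *minimizer* always means a global minimizer with mean zero. For a total order $\prec$ on $[l]$, let $\chi_{ij}=1$ if $j\prec i$ and $\chi_{ij}=-1$ otherwise. Put $v_i(\prec)=l^{-1}\sum_j\Delta_{ij}\chi_{ij}$.

**Theorem 2** ([3, 4]). *The minimizers are the vectors $\mathbf v(\prec)$ for which $\prec$ maximizes $\|\mathbf v(\prec)\|^2$. If $\Delta_{ij}>0$ for $i\ne j$, each such vector is strictly increasing along its order.*

## 3 Model and Methodology

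### 3.1 Prediction of responses on a closed curve

Let $\psi:\mathbb T\to\mathbb R^d$ be an injective $C^2$ curve with constant speed $L>0$. Assume that its inner products lie in $[0,1]$ and that $\int\psi\psi^T$ is nonsingular. The latent positions are $\mathbf x_i=\psi(t_i)$, with $t_i$ i.i.d. uniform. For fixed $s\ge3$ we observe
$$y_i=f(t_i)+\epsilon_i,\qquad i\in[s],$$
where the $\epsilon_i$ are i.i.d. $N(0,\sigma_\epsilon^2)$, independent of everything else, and $\sigma_\epsilon>0$. The function $f$ is any measurable function, for instance $\alpha+\beta t$ on $[0,1)$.

Algorithm 2 of [1] predicts the response at a fixed node $r>s$ in three steps.

1. Join estimates $\hat{\mathbf x}_i$ that are less than $\lambda$ apart, and compute shortest path distances with Euclidean edge lengths.
2. Find a raw-stress minimizer $\hat{\mathbf z}$ for the first $l>r$ nodes.
3. Regress $y_i$ on $\hat z_i$ for $i\in[s]$, and return the fitted value $\tilde y_r$ at $\hat z_r$.

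The prediction is invariant to rescaling, so we take $\Delta_{ij}$ to be the shortest path distance divided by $L$. We write $\hat\pi$ for the empirical law of $(t_i,\hat z_i)_{i\le l}$.

### 3.2 Embeddings by growing arcs

Define
$$\zeta(u)=2\int_0^u\delta(v)\,dv-\tfrac14,\qquad 0\le u\le1 .$$
This function is strictly increasing, with $\zeta(1-u)=-\zeta(u)$ and $|\zeta(u)|=\frac14-\delta(u)^2$.

**Definition 1 (Zipper).** Let $\mathcal C$ be the compact space of $\frac12$-Lipschitz paths $c:[0,1]\to\mathbb T$, with the uniform metric. Put $c_\pm(u)=c(u)\pm u/2$. The arcs $I_u=[c_-(u),c_+(u)]$ increase from a point to the whole circle. The *zipper* of $c$ is
$$Z_c(t)=\zeta(u_c(t)),\qquad u_c(t)=\min\{u:t\in I_u\}.$$
Let $\pi_c$ be the law of $(t,Z_c(t))$ for uniform $t$.

The continuous function $u\mapsto\delta(t-c(u))-u/2$ is nonincreasing. Its zero set $U_c(t)$ is a closed interval that starts at $u_c(t)$. We call $t$ a *tear* if this interval has positive length. One endpoint of $I_u$ then rests at $t$ throughout $U_c(t)$, and $Z_c$ jumps at $t$.

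Tears correspond bijectively to the *steps* of $c$, the maximal intervals on which $c$ is affine with slope $\pm\frac12$. In particular there are countably many. The *reversal* $\bar c(u)=c(1-u)+\frac12$ satisfies $Z_{\bar c}=-Z_c$ away from the tears.

**Definition 2.** A *cut* is a path $c(u)=x\pm u/2$, and a *fold* is a constant path. A *staircase* is a path whose steps have total length one.

The zipper of a cut opens the circle at $x$, and that of a fold is continuous and two-to-one. A staircase divides the circle, up to a null set, into arcs that are mapped monotonically onto disjoint intervals.

The finite analogue of a zipper is an order whose initial segments are all consecutive. Such orders are called single-peaked on a circle in [12]. Restricting the recursion of [6] to them gives the following algorithm.

**Algorithm 1** (input: distinct $t_1,\dots,t_l\in\mathbb T$).

1. Set $V(\emptyset)=0$.
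2. For consecutive sets $S$ in order of increasing size, compute
$$V(S)=\max_i\Big\{V(S\setminus\{i\})+\Big(\sum_{j\in S}\delta_{ij}-\sum_{j\notin S}\delta_{ij}\Big)^2\Big\}.$$
Here $i$ ranges over the ends of $S$, or over all points if $S=[l]$.
3. Backtrack from $[l]$ to obtain an order $\prec$, and return $\mathbf v(\prec)$.

With precomputed partial sums this takes $O(l^2)$ arithmetic operations.

### 3.3 A Brownian variational problem

Put
$$m_u(x)=\int_{-u/2}^{u/2}\delta(x-v)\,dv,\qquad k_u(x)=|m_u(x)-m_u(u/2)|.$$
For a continuous function $B$ on $\mathbb T$ and $c\in\mathcal C$, define
$$\Psi(x,u)=-\int_{\mathbb T}B(t)\,k_u'(t-x)\,dt,\qquad Y(c)=4\int_0^1\delta(u)\,\Psi(c(u),u)\,du. \tag{1}$$

Let $E_u$ be the symmetric difference of $[-u/2,u/2]$ and its antipodal arc. It consists of two arcs of length $\delta(u)$, centered at $0$ and $\frac12$. Write $[x]$ for the unit mass at $x\in\mathbb T$. Since $\delta''=2[0]-2[\frac12]$ and $m_u'(\pm u/2)=\pm\delta(u)$,
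$$k_u''=2\delta(u)\big([-u/2]+[u/2]\big)-2\,\mathbf 1_{E_u}. \tag{2}$$
Hence $\Psi$ has the continuous partial derivative
$$H(x,u):=\partial_x\Psi(x,u)=2\delta(u)\{B(x-u/2)+B(x+u/2)\}-2\int_{x+E_u}B. \tag{3}$$

## 4 Main results

### 4.1 The case of known geodesic distances

Our first result solves the population problem, with randomized embeddings allowed.

**Theorem 3.** *Let $\pi$ be the law of a pair $(t,z)$, where $t$ is uniform on $\mathbb T$ and $z$ has mean zero and finite variance. Then*
$$\iint\big(|z-z'|-\delta(t-t')\big)^2\,d\pi\,d\pi\ \ge\ \frac1{60},$$
*with equality if and only if $\pi=\pi_c$ for some $c\in\mathcal C$.*

The nested structure also holds exactly in finite samples, down to individual points.

**Theorem 4.** *There is an absolute constant $\kappa_0>0$ with the following property. If $t_1,\dots,t_l$ are distinct with discrepancy at most $\kappa_0$, and $\Delta_{ij}=\delta_{ij}$, then every sublevel set of every minimizer is consecutive. Consequently Algorithm 1 returns a minimizer. For $l\ge1/\kappa_0$ equally spaced points there are exactly $l\,2^{l-2}$ minimizers.*

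The hypothesis holds with probability tending to one under any density sufficiently close to uniform. In the proof, an exchange argument handles the middle levels. The two extremes reduce to scaling on a line in a convex external field, which we treat for arbitrary configurations.

### 4.2 The case of estimated geodesic distances

Now let $B$ be a standard Brownian bridge, extended periodically.

**Theorem 5.**

*(A) Almost surely $Y$ has exactly two maximizers on $\mathcal C$, and they are reversals of each other.*

*(B) Almost surely these maximizers are staircases with at least two tears.*

*(C) Let $\Gamma$ be one of the two, chosen by a fair coin. The support of $\Gamma$ contains every cut and every fold. For each $m$, the probability that $\Gamma$ has more than $m$ tears is positive.*

Our key result identifies $Z_\Gamma$ as the limit of the embedding computed from the graph. Write $\mathcal D=(t_1,\dots,t_r,y_1,\dots,y_s)$.

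**Theorem 6.** *Suppose that $l\le n$, $l\to\infty$ and*
$$\sqrt l\,\big(\lambda^2+\rho_n^2/\lambda^2\big)\to0 .$$
*Let $\hat{\mathbf z}$ be any measurably chosen minimizer, multiplied by an independent fair sign. Then*
$$(\mathcal D,\hat\pi,\hat z_1,\dots,\hat z_r)\Rightarrow(\mathcal D,\pi_\Gamma,Z_\Gamma(t_1),\dots,Z_\Gamma(t_r)),$$
*where $\Gamma$ is independent of $\mathcal D$. Moreover,*
$$\sqrt l\,\big(2\sigma(\hat{\mathbf z})/l^2-\tfrac1{60}\big)\Rightarrow-2\max_{\mathcal C}Y .$$

With $\lambda=n^{-1/4}\log n$, any $l\to\infty$ with $l=o(n/\log^4n)$ is allowed. The bridge $B$ is the limit of the empirical process of $t_1,\dots,t_l$. All zippers tie at leading order, so this small fluctuation has an effect of order one on the embedding.

**Corollary 1.** *In the setting of Theorem 6, put $Z_i=Z_\Gamma(t_i)$, and let bars denote averages over $[s]$. Jointly with $\mathcal D$,*
$$\tilde y_r\Rightarrow\bar y+\sum_{i=1}^sw_i(\Gamma)\,y_i,\qquad w_i(\Gamma)=\frac{(Z_i-\bar Z)(Z_r-\bar Z)}{\sum_{j\le s}(Z_j-\bar Z)^2}.$$
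*Almost surely, the conditional law of this limit given $\mathcal D$ is not a point mass. Hence $\tilde y_r$ does not converge in probability to any function of $\mathcal D$.*

Thus on a loop the procedure tracks no oracle built from the curve, the sampling law and $\mathcal D$. On an arc, by contrast, it tracks least squares on the true regressors [1, Theorem 6].

## 5 Examples

We solve (1) for two deterministic functions $B$. Both solutions are used in proving Theorem 5(C).

**One mode gives a cut.** For $B(t)=-\sin2\pi t$, formula (3) gives $H(x,u)=-4\delta(u)\cos(\pi u)\sin 2\pi x$. Up to an additive constant,
$$Y(c)=\frac8\pi\int_0^{1/2}u^2\cos(\pi u)\,\{\cos2\pi c(u)-\cos2\pi c(1-u)\}\,du .$$
The Lipschitz condition bounds the braces by $2\cos\pi u$, and $c(u)=\pm u/2$ attains this bound. Equality at $u=0$ forces $c(0)=0$ and $c(1)=\frac12$, so these two cuts are the only maximizers.

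**Two modes give a fold.** For $B(t)=\sin4\pi t$, put $\theta=2\pi\delta(u)$. Then
$$H(x,u)=-\frac2\pi(\sin\theta-\theta\cos\theta)\sin4\pi x .$$
The factor in parentheses is positive for $0<\theta\le\pi$. So for $0<u<1$, the function $\Psi(\cdot,u)$ is maximized exactly at $0$ and $\frac12$. The only maximizers of $Y$ are the folds $c\equiv0$ and $c\equiv\frac12$.

## 6 Conclusion

On a uniformly sampled loop, the unlabeled nodes decide where raw stress tears the curve, and their influence does not average out. The situation is detectable: $\sigma(\hat{\mathbf z})/\sum_{i<j}\Delta_{ij}^2$ tends to $1/5$, whereas the exact distances on an arc have zero stress.

Several questions remain open. The constant $\kappa_0$ comes from compactness and is not explicit, and we do not know whether Theorem 4 holds for every configuration. That theorem also requires exact distances. The limit law concerns uniform sampling, and a fixed nonuniform density may itself break the tie. Theorem 6 excludes $l=n$, where errors in the distances can compete with the empirical process. Finally, we do not know whether $\Gamma$ has finitely many tears almost surely.

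## 7 Appendix

Throughout, we use the functionals
$$J_\Delta(\mathbf z)=\frac1{l^2}\sum_{i,j}\Delta_{ij}|z_i-z_j|-\frac1l\sum_iz_i^2,\qquad J(\pi)=\iint\delta(t-t')|z-z'|\,d\pi\,d\pi-\int z^2d\pi .$$
Centering can only increase $J_\Delta$. For centered $\mathbf z$,
$$2\sigma(\mathbf z)/l^2=l^{-2}\sum_{i,j}\Delta_{ij}^2-2J_\Delta(\mathbf z).$$
So the minimizers of $\sigma$ are exactly the maximizers of $J_\Delta$ on $\mathbb R^l$. Likewise, the integral in Theorem 3 equals $\frac1{12}-2J(\pi)$.

### 7.1 Proof of Theorem 3

We show, without assuming that $z$ is centered, that $J(\pi)\le\frac1{30}$, with equality exactly for the $\pi_c$.

We first prove a special case of the circular rearrangement inequality [13], together with its equality case. If $0\le g\le1$ and $\int g=u\in(0,1)$, then
$$\iint\delta(t-t')g(t)(1-g(t'))\,dt\,dt'\ \le\ \frac{\delta(u)}4-\frac{\delta(u)^3}3=\int_u^1\zeta, \tag{4}$$
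with equality exactly when $g$ is a.e. the indicator of an arc.

Let $b(\theta)=\int_\theta^{\theta+1/2}g-u/2$. The set of $\theta$ for which $[\theta,\theta+\frac12)$ contains $t$ but not $t'$ has measure $\delta(t-t')$. So the left side of (4) equals $u(1-u)/4+\int b^2$.

The function $b$ is 1-Lipschitz, satisfies $b(\theta+\frac12)=-b(\theta)$, and is bounded in absolute value by $\delta(u)/2$. It vanishes at some $\theta_0$ and at $\theta_0+\frac12$, so
$$|b(\theta)|\le\min\{\delta(u)/2,\ \delta(\theta-\theta_0),\ \delta(\theta-\theta_0-\tfrac12)\}.$$
Squaring and integrating gives (4), and arcs attain equality. Conversely, equality forces $b'(\theta)=g(\theta+\frac12)-g(\theta)=-1$ on an arc of length $\delta(u)$. Then $g=1$ on that arc and $g=0$ on its antipode. Since $\int g=u$, the function $g$ is the indicator of an arc.

Now put $g_w(t)=\pi(z\le w\mid t)$, and let $q$ be the quantile function of $z$. Write $|z-z'|$ as the measure of the set of levels separating $z$ from $z'$. By (4) and $\int\zeta=0$,
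$$\begin{aligned}\iint\delta(t-t')|z-z'|\,d\pi\,d\pi&=2\int_{\mathbb R}\iint\delta(t-t')g_w(t)(1-g_w(t'))\,dt\,dt'\,dw\\&\le2\int_{\mathbb R}\int_0^1\zeta(v)\big(\mathbf 1\{q(v)>w\}-\mathbf 1\{0>w\}\big)\,dv\,dw=2\int_0^1\zeta q .\end{aligned}$$
Hence $J(\pi)\le\int\zeta^2-\int(q-\zeta)^2$, and $\int\zeta^2=\frac1{30}$.

Equality holds exactly when $q=\zeta$ and, for a.e. $u$, the function $g_{\zeta(u)}$ is the indicator of an arc of length $u$. These arcs are nested, so their centers are $\frac12$-Lipschitz in $u$ and extend to some $c\in\mathcal C$. This says precisely that $\pi=\pi_c$. ∎

### 7.2 Limits of minimizers

For $c\in\mathcal C$, define
$$G_c(t,z)=2\int\delta(t-t')|z-Z_c(t')|\,dt'-z^2,\qquad \varphi_c(t)=\max_zG_c(t,z).$$

**Lemma 1.** *The set of maximizers of $G_c(t,\cdot)$ is $\zeta(U_c(t))$. Moreover,*
$$\varphi_c(t)=\frac1{16}+4\int_0^1\delta(u)\,k_u(t-c(u))\,du, \tag{5}$$
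$$Y(c)=-\int B\varphi_c'=-\iint\delta'(t-t')\{B(t)-B(t')\}\,|Z_c(t)-Z_c(t')|\,dt\,dt'. \tag{6}$$

*Proof.* Since $\{Z_c\le\zeta(u)\}=I_u$ and $\int_{\mathbb T}\delta=\frac14$,
$$\partial_zG_c(t,\zeta(u))=4\{m_u(t-c(u))-m_u(u/2)\}.$$
For $0<u<1$, the function $m_u(x)$ is strictly increasing in $\delta(x)$. So this derivative is positive before $U_c(t)$, zero on it, and negative after it. It is also positive for $z<-\frac14$ and negative for $z>\frac14$. This proves the first claim.

By unimodality, $\varphi_c(t)$ is the average of $G_c(t,\pm\frac14)$ plus $\frac12\int_{-1/4}^{1/4}|\partial_zG_c|\,dz$. The average is $\frac1{16}$, which gives (5) and the first equality in (6).

Finally, $\varphi_c\ge G_c(\cdot,Z_c(t))$, with equality at $t$. So for a.e. $t$,
$$\varphi_c'(t)=2\int\delta'(t-t')|Z_c(t)-Z_c(t')|\,dt'.$$
Since $\delta'$ is odd, symmetrizing gives the second equality in (6). ∎

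**Lemma 2.** *Consider a deterministic sequence of configurations of distinct points whose discrepancies tend to zero. Suppose that $e_l=\max|\Delta_{ij}-\delta_{ij}|\to0$, and choose any minimizers $\hat{\mathbf z}$.*

*(i) Every subsequence has a further subsequence along which $\hat\pi\to\pi_c$ for some $c\in\mathcal C$. Along it, every limit of points $(t_i,\hat z_i)$, with $i=i(l)$, has the form $(t,\zeta(u))$ with $u\in U_c(t)$.*

*(ii) Let $F_l$ be the empirical distribution function of the $t_i$. Suppose also that $\sqrt l\,e_l\to0$ and that $\sqrt l(F_l-\mathrm{id})$ converges uniformly to a continuous $B$. Then every such $c$ maximizes $Y$, and*
$$J_\Delta(\hat{\mathbf z})=\tfrac1{30}+l^{-1/2}\big(\max_{\mathcal C} Y+o(1)\big).$$

*Proof.* By Theorem 2, eventually $|\hat z_i|\le\max\Delta_{ij}\le1$. Let $\Pi$ be the compact set of laws on $\mathbb T\times[-1,1]$ with uniform first marginal. Let $T$ be the empirical quantile function, which maps a cell of length $1/l$ to each $t_i$. Write $\pi^T$ for the image of $\pi$ under $(t,z)\mapsto(T(t),z)$. Define $\tilde\pi\in\Pi$ by assigning the value $\hat z_i$ to the cell of $t_i$, so that $\tilde\pi^T=\hat\pi$.

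Given $c'\in\mathcal C$, let $z_i$ be the value of $Z_{c'}$ at an independent uniform point in the cell of $t_i$. Since $\delta_{ii}=0$, we have $\mathbb EJ_\delta(\mathbf z)=J(\pi_{c'}^T)$. Also $|J_\Delta-J_\delta|\le2e_l$ on $[-1,1]^l$. Therefore
$$J(\tilde\pi^T)\ge J(\pi_{c'}^T)-4e_l\qquad\text{for all }c'\in\mathcal C. \tag{7}$$

(i) Since $T\to\mathrm{id}$ uniformly, $\hat\pi$ and $\tilde\pi$ have the same limit points. By (7) these have $J\ge\frac1{30}$, so they are of the form $\pi_c$ by Section 7.1.

Each $\hat z_i$ maximizes $z\mapsto\frac2l\sum_j\Delta_{ij}|z-\hat z_j|-z^2$. When $t_i\to t$, these functions converge to $G_c(t,\cdot)$ uniformly on $[-1,1]$. Now apply Lemma 1.

(ii) Since $|F_l\circ T-\mathrm{id}|\le1/l$, we have $\sqrt l(T-\mathrm{id})\to-B$ uniformly. By dominated convergence,
$$\sqrt l\,\{\delta(T(t)-T(t'))-\delta(t-t')\}\to-\delta'(t-t')\{B(t)-B(t')\}\quad\text{in }L^1(\mathbb T^2). \tag{8}$$
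So, uniformly over $\pi\in\Pi$,
$$J(\pi^T)=J(\pi)+l^{-1/2}\mathcal Y(\pi)+o(l^{-1/2}),$$
where $\mathcal Y(\pi)$ is the integral of the limit in (8) times $|z-z'|$ under $\pi\otimes\pi$.

The functional $\mathcal Y$ is continuous on $\Pi$, because the discontinuities of its bounded integrand form a null set. By (6), $\mathcal Y(\pi_c)=Y(c)$. Now (7) gives
$$J(\tilde\pi)+l^{-1/2}\mathcal Y(\tilde\pi)\ge\tfrac1{30}+l^{-1/2}\max Y-o(l^{-1/2}).$$
We have $J(\tilde\pi)\le\frac1{30}$, and $\limsup\mathcal Y(\tilde\pi)\le\max Y$ by (i). Hence $\mathcal Y(\tilde\pi)\to\max Y$ and $J(\tilde\pi)=\frac1{30}+o(l^{-1/2})$. Both claims follow. ∎

### 7.3 Proof of Theorem 4

**Lemma 3.** *Let $x_1<\dots<x_m$ and $D_{ij}=|x_i-x_j|$. Let $h$ be convex on $[x_1,x_m]$, and put $h_i=h(x_i)$. If $\prec$ maximizes*
$$\Phi=\sum_i\nu_i^2,\qquad\text{where }\ \nu_i=h_i+\sum_jD_{ij}\chi_{ij},$$
*then every initial segment of $\prec$ is an interval of integers.*

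*Proof.* We use two identities. Suppose that $i$ immediately precedes a block $R$. Moving $i$ to just after $R$ changes $\Phi$ by
$$4\sum_{j\in R}D_{ij}(\bar\nu_i-\bar\nu_j), \tag{9}$$
where $\bar\nu$ is the average of the values of $\nu$ before and after the move. Also, expanding the squares gives
$$\Phi=\text{const}+2\sum_{i\prec j}D_{ij}(h_j-h_i)-4\sum_{i\prec j\prec k}D_{ij}D_{jk}. \tag{10}$$

We induct on $m$, the case $m\le2$ being trivial. Let $p$ be the first element of the order and $q$ the last. Deleting $q$ leaves an optimal order for $h-|\cdot-x_q|$. If $q\in\{1,m\}$, this function is convex on the hull of the remaining points, and induction finishes the proof.

Suppose that $q\notin\{1,m\}$. The order on $T=[m]\setminus\{p\}$ is optimal for the convex function $h+|\cdot-x_p|$. By induction, each element of $T$ after the first lies to the *right* or to the *left* of all its predecessors in $T$. So $q$ is an extreme point of $T$. After a reflection we may assume that $p=m$ and $q=m-1$. Put
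$$a_j=D_{qj},\qquad A=\sum_{j\in T}a_j,\qquad b=D_{pq},\qquad \eta=\frac{h_p-h_q}b,\qquad g_j=h_j+\sum_{k\in T}D_{jk}\chi_{jk}.$$

Neither moving $p$ to the end nor moving $q$ to just after $p$ increases $\Phi$. By (9),
$$\sum_{j\in T}(a_j+b)(h_q+\eta b-g_j)\le0,\qquad\sum_{j\in T}a_j(h_q-g_j-2a_j)\ge0 .$$
Subtracting, and using $\sum_Tg_j=\sum_Th_j$ and $\sum_Ta_j^2>0$, we obtain
$$\sum_{j\in T}(h_q-h_j)+\eta A+\eta b|T|<0. \tag{11}$$

Next we use (10) to compare $\prec$ with the decreasing order, which minimizes the product belonging to each triple. The pairs ordered differently are the pairs $i\prec j$ in $T$ with $j$ a right element. If $i\prec j\prec k$ in $T$, with $j$ right and $k$ left, then $x_k<x_i<x_j$, and the product of this triple exceeds its minimum by $D_{ij}^2$. Let $W_j$ be the number of left elements after $j$. Optimality gives
$$\sum_{j\text{ right}}\ \sum_{i\in T,\ i\prec j}D_{ij}(h_j-h_i-W_jD_{ij})\ge0 .$$

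Fix a right element $j$ whose inner sum is nonnegative. The slopes $(h_j-h_i)/D_{ij}$ in that sum have $D_{ij}^2$-weighted mean at least $W_j$. By convexity, $h$ has slope at least $W_j$ to the right of $x_j$. In particular $\eta\ge W_j\ge0$.

These slopes are nonincreasing in $D_{ij}$. By Chebyshev's sum inequality, their $D_{ij}$-weighted mean is also nonnegative, so $\sum_{i\in T,\,i\prec j}(h_j-h_i)\ge0$. Let $K$ be the set of left elements after $j$. Since $h$ is nondecreasing on $[x_j,x_q]$,
$$\sum_{i\in T\setminus K}(h_q-h_i)\ge0 .$$

If $K\neq\emptyset$, let $k$ be its last element, which is also its leftmost. Only right elements follow $k$. Moving $k$ to the end does not increase $\Phi$, so by (9) one of them, say $i$, satisfies
$$h_k+D_{pk}\le\bar\nu_k\le\bar\nu_i\le h_i+D_{pi}+\sum_{i'\in T,\ i'\prec i}D_{ii'}\le h_q+D_{pk}+A .$$
Thus $h_k\le h_q+A$, and by convexity the same bound holds for every element of $K$.

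Altogether $\sum_{i\in T}(h_q-h_i)\ge-W_jA\ge-\eta A$, which contradicts (11). ∎

*Proof of Theorem 4.* Suppose that no $\kappa_0$ works. Take counterexamples whose discrepancies tend to zero. By Lemma 2 we may assume that $\hat\pi\to\pi_c$. Put $S_w=\{i:\hat z_i\le w\}$.

*Middle levels.* We claim that eventually $S_w$ is consecutive for all $w\in[\zeta(\frac13),\zeta(\frac23)]$. If not, pass to a subsequence with offending levels $w\to\zeta(u_0)$.

By Lemma 2(i), membership in $S_w$ agrees with membership in $I_{u_0}$, except within $o(1)$ of the two endpoints. So there is an inversion near an endpoint, say $t=c_+(u_0)$. That is, there are $t_i<t_j$, both tending to $t$, with $\hat z_j\le w<\hat z_i$. Along a further subsequence, $\hat z_j\to\zeta(u_1)$ and $\hat z_i\to\zeta(u_2)$, where $u_1\le u_0\le u_2$ lie in $U_c(t)$. Hence $c_+(u)=t$ on $[u_1,u_2]$.

Each $\hat z_k$ maximizes $G(t_k,\cdot)$, where
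$$G(t,z)=\frac2l\sum_k\delta(t-t_k)|z-\hat z_k|-z^2 .$$
Adding the inequalities $G(t_i,\hat z_i)\ge G(t_i,\hat z_j)$ and $G(t_j,\hat z_j)\ge G(t_j,\hat z_i)$ shows that
$$\partial_t\partial_zG=\frac2l\sum_k\delta'(t-t_k)\operatorname{sign}(z-\hat z_k)$$
has nonpositive average over $[t_i,t_j]\times[\hat z_j,\hat z_i]$.

This derivative is a signed sum of $\hat\pi$-masses of rectangles. Since $\pi_c$ has atomless marginals, it converges uniformly to the continuous function $\partial_t\partial_zG_c$. But
$$\partial_t\partial_zG_c(c_+(u),\zeta(u))=4m_u'(u/2)=4\delta(u),$$
which is nonnegative on $[u_1,u_2]$ and positive at $u_0$. The averages therefore have a positive limit, a contradiction.

*Extreme levels.* Eventually $S=S_{\zeta(1/3)}$ occupies an arc shorter than $\frac12$ that contains no other point. On this arc $\delta_{ij}$ is a line metric. The function $h=-\sum_{j\notin S}\delta(\cdot-t_j)$ is convex there, because its concave kinks lie at the $t_j$ with $j\notin S$.

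Reordering $S$ does not change $v_j$ for $j\notin S$. So by Theorem 2, the order on $S$ maximizes $\Phi$ for this $h$. By Lemma 3 its initial segments are consecutive. The same argument for $-\hat{\mathbf z}$ handles the levels above $\zeta(\frac23)$. All sublevel sets are thus consecutive, contrary to the choice of counterexamples.

*Consequences.* Algorithm 1 maximizes $\|\mathbf v(\prec)\|^2$ over the orders with consecutive initial segments, so it returns a minimizer. There are $l\,2^{l-2}$ such orders. For equally spaced points they all give the same multiset of values $v_i$. By Theorem 2 they give distinct minimizers. ∎

### 7.4 Proof of Theorem 5

The next lemma is in the spirit of the nondifferentiability theorem of Dalang and Mountford [14]. We need a version that applies along sets of positive measure, so we give a proof.

**Lemma 4.** *Let $W_1,W_2$ be independent standard Brownian motions. Call $(a_1,a_2,\alpha_1)\in[0,1]^3$, with $\alpha_2=1-\alpha_1$, exceptional if there are times $\tau_i(h)\ge a_i$ such that, as $h\downarrow0$,*
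$$\tau_i(h)=a_i+\alpha_ih+o(h),\qquad\sum_{i=1}^2\{W_i(\tau_i(h))-W_i(a_i)\}=O(h).$$
*Almost surely no triple is exceptional.*

*Proof.* Fix $\varepsilon\le\frac14$, and put $\eta=\varepsilon^{1/4}$ and $h_k=\varepsilon^k$. Let $x_0<\dots<x_{56}$ be equally spaced from $\frac14$ to $\frac12$. We consider the scales $K<k\le2K$. Constants $C$ do not depend on $\varepsilon$ or $K$.

For a deterministic triple, $V(h)=\sum_i\{W_i(a_i+\alpha_ih)-W_i(a_i)\}$ is a standard Brownian motion. Call $k$ *flat* if
$$|V(x_mh_k)-V(x_{m-1}h_k)|\le5\eta\sqrt{h_k}\qquad\text{for }m=1,\dots,56 .$$
These events are independent over $k$, and each has probability at most $C\varepsilon^{14}$. So at least $K/2$ scales are flat with probability at most $(C\varepsilon^7)^K$.

Let $\omega_k\sqrt{h_k}$ be the largest absolute increment of either $W_i$ over a subinterval of $[a_i,a_i+h_k]$ of length at most $\varepsilon h_k$. Call $k$ *rough* if $\omega_k>\eta$.

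Let $X_j$ be the sum over $i$ of the $\frac25$-Hölder seminorms of $x\mapsto h_j^{-1/2}W_i(a_i+h_jx)$. We take the seminorm on $[\varepsilon,1]$ for $j<2K$ and on $[0,1]$ for $j=2K$. The $X_j$ are independent, and $\mathbb Ee^{X_j}\le C$ by Fernique's theorem. Splitting an increment among these ranges gives
$$\omega_k\le\varepsilon^{2/5}X_k+\sum_{j>k}\varepsilon^{(j-k)/2}X_j,\qquad\text{so}\qquad\sum_k\omega_k\le3\varepsilon^{2/5}\sum_jX_j .$$
By Markov's inequality, at least $K/2$ scales are rough with probability at most
$$\big(C\exp(-\varepsilon^{-3/20}/6)\big)^K\le(C\varepsilon^7)^K .$$

The grid of mesh $\varepsilon^{2K+2}$ contains at most $8\varepsilon^{-6K-6}$ triples. Choose $\varepsilon$ small enough that the union bound is summable in $K$. Almost surely, for all large $K$, every grid triple then has a scale that is neither flat nor rough.

Now round an exceptional triple down to the grid, obtaining $(\tilde a_1,\tilde a_2,\tilde\alpha_1)$. For large $K$, the times $\tau_i(x_mh_k)$ and $\tilde a_i+\tilde\alpha_ix_mh_k$ lie in $[\tilde a_i,\tilde a_i+h_k]$ and differ by at most $\varepsilon h_k$. At any scale that is not rough, the increments of $V$ are therefore at most $4\eta\sqrt{h_k}+O(h_k)$, so the scale is flat. This is a contradiction. ∎

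*Step 1: every maximizer is a staircase.* This is a bang-bang argument of the kind used in optimal control. Lift paths to $\mathbb R$, where the $\frac12$-Lipschitz paths form a convex set. For a maximizer $c$, put
$$P(u)=\int_0^u\delta(v)H(c(v),v)\,dv .$$
First-order optimality gives $\int P'\,(\tilde c-c)\le0$ for every admissible $\tilde c$. Constant shifts give $P(1)=0$. Integration by parts then gives $\int P\dot c\le\int P\dot{\tilde c}$, where a dot denotes the derivative in $u$. Hence
$$\dot c=-\tfrac12\operatorname{sign}P\quad\text{a.e. on the open set }\{P\ne0\}. \tag{12}$$

It remains to show that $\{P=0\}$ is null. Otherwise $N=\{u\in(0,1):H(c(u),u)=0\}$ has positive measure. By (3), $B(c_+(u))+B(c_-(u))$ agrees on $N$ with a locally Lipschitz function of $u$.

Choose a density point $u_0\in N$ at which $c$ is differentiable, and points $u(h)=u_0+h+o(h)$ in $N$. Take disjoint closed arcs with rational endpoints whose interiors contain $c_+(u_0)$ and $c_-(u_0)$. Read the increments of $B$ forward on the first arc and backward on the second. For each of the countably many such pairs of arcs, the law of these two processes is absolutely continuous with respect to that of two independent Brownian motions.

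The times corresponding to $c_\pm(u(h))$ exhibit an exceptional triple with $\alpha_1=\frac12+\dot c(u_0)$. By Lemma 4, almost surely this happens for no maximizer.

*Step 2: uniqueness.* We use [15, Lemma 2.6]: a Gaussian process with continuous paths on a compact metric space, whose increments between distinct points have positive variance, almost surely has only one maximizer. By (6) this applies to $Y$, indexed by the compact set $\{\varphi_c':c\in\mathcal C\}\subset L^2(\mathbb T)$. So all maximizers have the same $\varphi_c'$. We show that this function determines a staircase up to reversal.

Write $Z=Z_c$ and $a=|Z|$, and let a star denote translation by $\frac12$. Let $O$ be the union of the open arcs swept during the steps of $c$. It has full measure, and $u_c$ has slope $\pm1$ on each of these arcs. By (2) and (5), on $O$,
$$\varphi_c''=8\,\delta(u_c)^2-4|Z-Z^*|=2-8a-4|Z-Z^*|.$$
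Thus $\varphi_c''-(\varphi_c'')^*$ determines $a-a^*$ a.e.

Near almost every point, $a$ and $a^*$ are quadratic with second derivative $-2$, and one of two cases holds:
$$\varphi_c''=\begin{cases}2-8a-4|a-a^*|,&ZZ^*>0,\\2-16a+4(a-a^*),&ZZ^*<0.\end{cases}$$
The second derivative of $\varphi_c''$ is a.e. $16$ in the first case and $32$ in the second. So $\varphi_c'$ determines the case, and then determines $a$ a.e.

Since $a=\frac14-\delta(u_c)^2$, we recover $I_v\cup(\mathbb T\setminus I_{1-v})$ up to a null set, for every $0<v<\frac12$. This set splits into two arcs of length $v$ in only one way. By nestedness, deciding which arc is $I_v$ for one $v$ decides it for all $v$. The two decisions give $c$ and $\bar c$. Both are maximizers by (6), and they differ at $u=\frac12$. This proves (A).

*Step 3: no maximizer is a cut.* A staircase with only one tear is a cut. After reversal, we may take it to be $c(u)=x+u/2$.

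If this path maximizes $Y$, then $P\le0$ by (12), and $P(0)=P(1)=0$. By (3), $P'(u)/\delta(u)^2$ tends to $2\{B(x)-B(x+\frac12)\}$ both as $u\to0$ and as $u\to1$. The first limit must be nonpositive and the second nonnegative. Therefore
$$B(x)=B(x+\tfrac12)\qquad\text{and}\qquad R(x):=\int_0^1\delta(u)H(x+u/2,u)\,du=0. \tag{13}$$
We show that almost surely no $x$ satisfies both equations.

By (3), $R-B/6$ is Lipschitz with constant $O(\|B\|_\infty)$. The map $B\mapsto R$ is linear, commutes with rotations, and annihilates constants. Split $B=B_o+B_e$ with $B_o=(B-B^*)/2$, and correspondingly $R=R_o+R_e$.

A half turn preserves the law of the increments of $B$, negates $B_o$, and fixes $R_e$. So these two jointly Gaussian processes are independent. The process $R_e$ is stationary. It has positive variance because $B_e$ is not Lipschitz.

Condition on $B_o$, and let constants depend on it. The zero set of Brownian motion has zero $\frac12$-dimensional Hausdorff measure [16]. By local absolute continuity, so does the zero set $N_0$ of $B_o$. Also, $R_o$ is Lipschitz on $N_0$.

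Take an interval of small length $h$ containing some $x_0\in N_0$, and put $\xi=R_e(x_0)$. Gaussian regression gives $R_e(x)-\xi=b(x)\xi+\tilde R(x)$ on this interval, with $\tilde R$ independent of $\xi$. By stationarity $|b|\le Ch$, and $\mathbb E\sup|\tilde R|\le C\sqrt h$. If $R$ vanishes at a point of $N_0$ in the interval, then
$$|\xi+R_o(x_0)|\le Ch(1+|\xi|)+\sup|\tilde R| .$$
The variable $\xi$ has bounded density and $\mathbb P(|\xi|>h^{-1/2})\le C\sqrt h$. So this event has conditional probability at most $C\sqrt h$. Summing over covers of $N_0$ with $\sum\sqrt h$ arbitrarily small excludes (13). This proves (B).

*Step 4: support.* The functional $Y$ is jointly continuous in $(B,c)$, and $\mathcal C$ is compact. So when $B$ is uniformly close to one of the two functions in Section 5, its maximizers are close to the pair found there. The bridge has full support, and the law of $\Gamma$ is rotation invariant. Hence every cut and every fold lies in the support of $\Gamma$.

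A staircase within distance $\eta<\frac14$ of a fold has steps of length at most $4\eta$, and therefore at least $1/(4\eta)$ tears. This proves (C). ∎

### 7.5 Proofs of Theorem 6 and Corollary 1

We need a quantitative form of the shortest path approximation in [2, 17].

**Lemma 5.** *If $\lambda\to0$ and $\rho_n/\lambda\to0$, then $\max_{i,j\le n}|\Delta_{ij}-\delta_{ij}|=O_P(\lambda^2+\rho_n^2/\lambda^2)$.*

*Proof.* Rotate the estimates as in Theorem 1. We may assume that all errors $\hat{\mathbf x}_i-\mathbf x_i$ are $O(\rho_n)$ and that the largest gap between the $t_i$ is $o(\lambda)$. Note that $\rho_n\le\lambda^2+\rho_n^2/\lambda^2$.

For the upper bound, a single edge suffices if $L\delta_{ij}<\lambda/2$. Otherwise choose $O(1/\lambda)$ nodes along the geodesic, with arclength gaps in $[\lambda/5,3\lambda/5]$. Successive nodes are joined in the localization graph. Let $\mathbf a_k$ be the true chords and $\mathbf b_k$ the differences of successive errors. Then
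$$\|\mathbf a_k+\mathbf b_k\|\le\|\mathbf a_k\|+\frac{\mathbf a_k^T\mathbf b_k}{\|\mathbf a_k\|}+\frac{\|\mathbf b_k\|^2}{2\|\mathbf a_k\|}.$$
The first terms sum to at most $L\delta_{ij}$. Successive unit chords differ by $O(\lambda)$, so summation by parts bounds the sum of the middle terms by $O(\rho_n)$. The last terms sum to $O(\rho_n^2/\lambda^2)$.

For the lower bound, the curve has positive reach $\tau$, and every edge lies within distance $\eta=O(\rho_n+\lambda^2)$ of it. On this neighborhood, the nearest point projection is $\tau/(\tau-\eta)$-Lipschitz [18, Theorem 4.8]. Projecting a shortest path onto the curve gives $\delta_{ij}\le(1+O(\eta))\Delta_{ij}+O(\rho_n)$. ∎

*Proof of Theorem 6.* By Lemma 5, $\sqrt l\,e_l\to0$ in probability. By Donsker's theorem, $\sqrt l(F_l-\mathrm{id})\Rightarrow B$. Deleting the first $r$ points changes this process by $O(l^{-1/2})$, so the convergence holds jointly with $\mathcal D$, with $B$ independent of $\mathcal D$.

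Use Skorokhod's representation to make these convergences almost sure, and attach the remaining variables through their conditional laws. By Lemma 2 and Theorem 5(A), the only possible limit points of $\hat\pi$ are $\pi_\Gamma$ and $\pi_{\bar\Gamma}$.

The tears are countable, so almost surely none of $t_1,\dots,t_r$ is a tear. By Lemma 2(i), the corresponding limits of $(\hat z_i)_{i\le r}$ are $\pm(Z_\Gamma(t_i))_{i\le r}$. The independent sign gives each alternative probability $\frac12$, which proves the first assertion.

Finally, (8) and $\int_{\mathbb T}\delta\delta'=0$ give $l^{-2}\sum_{i,j}\Delta_{ij}^2=\frac1{12}+o(l^{-1/2})$. Lemma 2(ii) now yields the limit of the stress. ∎

*Proof of Corollary 1.* Given $\Gamma$, the $Z_i$ are i.i.d. with a continuous law, so the denominator is almost surely positive. The prediction does not depend on the sign of $\hat{\mathbf z}$. The convergence therefore follows from Theorem 6.

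Given $t_1,\dots,t_r$, choose two cuts whose tears avoid these points. Place the first tear next to $t_r$, so that $Z_r$ exceeds $Z_1,\dots,Z_s$. Place the second in a different component of $\mathbb T\setminus\{t_1,t_2,t_3\}$.

For the first cut, $w_1,w_2,w_3$ are distinct. For the second, either they all vanish or a different index carries the middle value. The two weight vectors thus differ. Since $(y_1,\dots,y_s)$ has a conditional density, the two predictions differ almost surely.

The map $c\mapsto Z_c(t)$ is continuous at every $c$ for which $t$ is not a tear. Both cuts lie in the support of $\Gamma$ by Theorem 5(C). Hence both predictions lie in the support of the conditional limit law, which is therefore not a point mass. ∎
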